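# When the Median Overfits: The Exact Error of Median-of-Means Wasserstein Estimators on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Staerman, Laforgue, Mozharovskyi and d'Alché-Buc made the 1-Wasserstein distance robust by placing a Median-of-Means (MoM) inside its dual formula. On the real line their rate is $n^{-1/3}$, against $n^{-1/2}$ for the empirical measure on clean data. We determine how far this can be improved, including the constant. With $K\to\infty$ blocks and $K=O(\sqrt n)$, the error is asymptotic to $\mathfrak c(\mu)(\log K)^{3/4}/\sqrt n$, where $\mathfrak c(\mu)$ is given by an explicit variational formula involving a cycloid. With $n^\alpha$ outliers, $0<\alpha\le1/4$, the best choice of $K$ gives exactly $\mathfrak c(\mu)(2\alpha\log n)^{3/4}/\sqrt n$ to first order. In contrast, for comparable measures the full Median-of-$U$-statistics estimator, whose rate they left open, attains $n^{-1/2}$. The proof reduces the problem to the ground state of a mean-field spin glass, which we compute.

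## 1 Introduction

The 1-Wasserstein distance is a supremum of differences of means over Lipschitz functions, often called critics. Staerman et al. [1] replace these means by medians of block means. They obtain three estimators that tolerate unbounded outliers. For two of them they bound the error in dimension $d$ by $n^{-1/(d+2)}$, up to a factor depending on the proportion of outliers. They leave the rate of the third open. Other robust estimators have since been built from partial transport [2], but the true accuracy of the MoM construction is a separate question.

General results do not answer it. The standard uniform bound for MoM with $K$ blocks is a Rademacher complexity plus $\sqrt{K/n}$ [3, 4]. For a single bounded function, the Berry–Esseen theorem improves the last term to $K/n$ [5], so MoM is $\sqrt n$-consistent for $K=O(\sqrt n)$. Matching scalar lower bounds under contamination appear in [6]. Minsker [7] makes the improvement uniform over a class by smoothing the median, and notes that his proof excludes the median itself.

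We show that this exclusion is necessary even for Lipschitz functions on an interval, which form a bounded Donsker class. By small oscillations at many scales, a critic can push across the median those blocks that lie close to it. We prove three results.

- **The exact error.** It is $(\mathfrak c(\mu)+o_{\mathbb P}(1))(\log K)^{3/4}/\sqrt n$, with an explicit $\mathfrak c(\mu)>0$.
- **The limit of tuning.** We find the smallest error attainable by any choice of $K$, again with its constant.
- **A separation between the estimators.** The Median-of-$U$-statistics (MoU) over all pairs of blocks does not pay the logarithm that the other two pay.

The exponent $3/4$ is that of Leighton and Shor [8] for planar matching, which Talagrand [9] explains by chaining for the square root of a distance. For the related planar white-noise problems, a limiting constant is known to exist [10, 11], although those works do not compute it. Our Gaussian field is different. It is isotropic in Hilbert space, like the mean-field models of Mézard and Parisi [12], and this makes the constant computable.

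For the upper bound we use Guerra's comparison [13, 14], in a martingale form close to Mourrat's [15]. For the lower bound we adapt the incremental optimization schemes of [16, 17, 18]. The control problem behind the cycloid is the case $p=2/3$ of a family solved by Backhoff-Veraguas and Zhang [19]. A martingale problem across scales also appears in recent work on planar matching [20].

## 2 Background and preliminaries

### 2.1 Wasserstein distance

Let $\mu,\nu$ be probability measures on $[0,1]$ with continuous densities, and let $f$ be the density of $\mu$. Let $\mathcal B_L$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish at $0$. Norms of functions are taken on $[0,1]$. Write $\mu\phi=\int\phi\,d\mu$ and $\sigma(\phi)^2=\operatorname{Var}_\mu\phi$. By duality,
$$\mathcal W(\mu,\nu)=\sup_{\phi\in\mathcal B_L}(\mu\phi-\nu\phi).$$

### 2.2 Median-of-Means

Consider two samples $\mathbf X,\mathbf Y$ of size $n$. In each, fix in advance $K$ disjoint blocks of size $B=\lfloor n/K\rfloor$. Let $\bar\phi_{\mathbf X,k}$ be the mean of $\phi$ on block $k$, and set $\mathrm{MoM}_{\mathbf X}[\phi]=\operatorname{med}_k\bar\phi_{\mathbf X,k}$. The median of an even number of values is the midpoint of the two central ones. The estimators of [1] are
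$$\begin{aligned}
\mathcal W_{\rm MoM}&=\sup_{\phi\in\mathcal B_L}\{\mathrm{MoM}_{\mathbf X}[\phi]-\mathrm{MoM}_{\mathbf Y}[\phi]\},\\
\mathcal W_{\rm MoU\text{-}diag}&=\sup_{\phi\in\mathcal B_L}\operatorname{med}_k\{\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,k}\},\\
\mathcal W_{\rm MoU}&=\sup_{\phi\in\mathcal B_L}\operatorname{med}_{k,l}\{\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,l}\}.
\end{aligned}$$
The main theorem of [1] bounds the one-sample error
$$\mathcal W(\hat\mu_{\rm MoM},\mu):=\sup_{\phi\in\mathcal B_L}\{\mathrm{MoM}_{\mathbf X}[\phi]-\mu\phi\}.$$

## 3 When the critic meets the median

**Assumption 1.** The samples are obtained from independent i.i.d. samples of $\mu$ and $\nu$ by replacing at most $n_{\mathcal O}$ points of each with arbitrary real numbers.

Our lower bounds need only outliers that do not depend on the data, so they also hold in the contamination model of [1].

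### 3.1 The limiting constant

**Definition 2.** Let $a=(2/(3\pi^2))^{1/3}$. Define $U:[-1,1]\to[0,2a]$ as the rescaled cycloid
$$U\Big(\frac{\theta+\sin\theta}{\pi}\Big)=a(1+\cos\theta),\qquad|\theta|\le\pi,$$
and set
$$J(\phi)=\int_0^1f(x)^{1/3}\,U(\phi'(x))\,dx,\qquad
\mathfrak c(\mu)=\sup_{\phi\in\mathcal B_L}\sigma(\phi)^{1/2}\Big(\frac{J(\phi)}2\Big)^{3/4}.$$

Clearly $0<\mathfrak c(\mu)<\infty$. The two factors compete. A steep critic spreads out the block means, so that a gain in rank is worth more. But a slope close to $\pm1$ leaves little room for oscillations, and $U(\pm1)=0$.

The functional $J$ comes from *Lévy's Brownian motion* on a Hilbert space. This is the centered Gaussian process with $H(0)=0$ and $\mathbb E(H(u)-H(v))^2=\|u-v\|$.

**Proposition 3.** *Let $H$ be Lévy's Brownian motion on $L^2(\mu)$. Let $N\to\infty$ and $\Lambda=\log N$.*

*(a) Fix $C>0$. Uniformly over finite sets $T\subset\mathcal B_L$ with $\log|T|\le CN$ and sup-norm diameter at most $1/\Lambda$,*
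$$\mathbb E\max_TH\le\big(2^{-1/2}J_T^{3/4}+o(1)\big)\Lambda^{3/4}.$$
*Here $J_T$ is the supremum of $J$ over the elements of $\mathcal B_L$ within sup-norm distance $2\Lambda^{-1/2}$ of $T$.*

*(b) Let $\phi\in\mathcal B_L$ and $\varepsilon>0$. There are $\delta>0$, a piecewise linear $\phi_0$ with no zero slope and $\|\phi_0-\phi\|_\infty\le\varepsilon$, and finite sets $T_N\subset\mathcal B_L$ shrinking uniformly to $\phi_0$, such that $\log|T_N|=O(N^{1-\delta})$ and, for large $N$,*
$$\mathbb E\max_{T_N}H\ge\big(2^{-1/2}J(\phi)^{3/4}-\varepsilon\big)\Lambda^{3/4}.$$

Informally, the slope of a critic, seen at finer and finer scales, is a martingale in $[-1,1]$. Spending variance at rate $v_t$ contributes $v_t^{1/3}$, and $U(y)$ is the largest value of $\mathbb E\int_0^1v_t^{1/3}dt$ for a martingale started at $y$. The proof uses only the explicit formula for $U$.

### 3.2 Theoretical guarantees and their limits

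We first work in the range where MoM is $\sqrt n$-consistent for each fixed critic.

**Assumption 4.** As $n\to\infty$, we have $K\to\infty$, $K=O(\sqrt n)$ and $n_{\mathcal O}\le\sqrt K$.

**Theorem 5.** *Under Assumptions 1 and 4,*
$$\frac{\sqrt n}{(\log K)^{3/4}}\,\mathcal W(\hat\mu_{\rm MoM},\mu)\ \xrightarrow{\ \mathbb P\ }\ \mathfrak c(\mu).$$
*If $\nu=\mu$, then $\mathcal W_{\rm MoM}$ and $\mathcal W_{\rm MoU\text{-}diag}$, with the same normalization, both converge in probability to $\sqrt2\,\mathfrak c(\mu)$.*

The theorem allows $n_{\mathcal O}=0$, so the logarithm is caused by the median alone. In the proof, the median is replaced by a sum of signs. Two nearby critics give a block different signs with probability proportional to their distance, and this produces Lévy's Brownian motion.

The next result optimizes over all numbers of blocks.

**Theorem 6.** *Let $n_{\mathcal O}=\lfloor n^\alpha\rfloor$ with $0<\alpha\le1/4$, and put*
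$$\rho_n=\mathfrak c(\mu)\,\frac{(2\alpha\log n)^{3/4}}{\sqrt n}.$$
*For $K=n_{\mathcal O}^2$ and every contamination allowed by Assumption 1, $\mathcal W(\hat\mu_{\rm MoM},\mu)/\rho_n\to1$ in probability. Conversely, for every deterministic sequence $1\le K\le n$ there is such a contamination for which*
$$\mathbb P\{\mathcal W(\hat\mu_{\rm MoM},\mu)\ge(1-\varepsilon)\rho_n\}\to1\qquad\text{for all }\varepsilon>0.$$

Thus, in this setting, the rate $n^{-1/3}$ of [1] improves to $\rho_n$ and no further. Comparing all pairs of blocks removes the logarithm.

**Proposition 7.** *Suppose that $c\mu\le\nu\le\mu/c$ for some $c>0$. Under Assumptions 1 and 4,*
$$\mathcal W_{\rm MoU}-\mathcal W(\mu,\nu)=O_{\mathbb P}(n^{-1/2}).$$

The reason is that averaging a sign over the blocks of the other sample smooths it, much as the loss in [7] does.

**Remark 8.** These statements are asymptotic. For the uniform law $0.17<\mathfrak c(\mu)<0.28$: take a linear critic with $\theta=1$ for the lower bound, and use $\sigma\le12^{-1/2}$ and $J\le2a$ for the upper bound. We do not claim that the leading term dominates at moderate $K$.

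## 4 Conclusion and perspectives

On the line, a median placed inside the dual formula costs a factor $(\log K)^{3/4}$ with an explicit constant. Under polynomially many outliers no block count avoids this cost, whereas the full MoU estimator avoids it for comparable measures. For $\mu\ne\nu$, Theorem 5 bounds the normalized error of $\mathcal W_{\rm MoM}$ by $\mathfrak c(\mu)+\mathfrak c(\nu)+o_{\mathbb P}(1)$. We have not determined the exact constant in that case, or in higher dimension.

# Supplementary Material

## A Technical proofs

Constants $c,C$ may depend on $\mu$, $\nu$ and the constant in $K=O(\sqrt n)$. We write $\Phi$ for the standard normal distribution function. An *isonormal* process $g$ is centered Gaussian with $\mathbb Eg(u)g(v)=\langle u,v\rangle$. Besides elementary concentration inequalities and the Berry–Esseen theorem, we use the following facts.

- **(F1)** Sudakov–Fernique [21]. Let $A,A'$ be Gaussian vectors in $\mathbb R^p$ with equal means. If $\mathbb E(A_i-A_j)^2\le\mathbb E(A'_i-A'_j)^2+\delta$ for all $i,j$, then $\mathbb E\max A\le\mathbb E\max A'+\sqrt{\delta\log p}$. The case $\delta>0$ follows from the case $\delta=0$ by adding independent noise.
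- **(F2)** Gaussian concentration [21]. Given $p$ suprema of centered Gaussian processes with variances at most $v$, their largest deviation from their means has $L^2$ norm at most $C\sqrt{v\log 2p}$.
- **(F3)** Transport inequality [22]. A law $Q$ on $\mathbb R^p$ can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(Q\|\gamma)$.
- **(F4)** Strong approximation [23]. The empirical process of $B$ i.i.d. real variables can be coupled with its Gaussian limit so that their uniform distance is at most $C\log B/\sqrt B$, with probability at least $1-1/B$.
- **(F5)** $\mathcal B_L$ has sup-norm $\varepsilon$-nets of size $e^{C/\varepsilon}$. By Dudley's bound, a process on $\mathcal B_L$ that vanishes at $0$ and has sub-Gaussian increments for $\|\cdot\|_\infty$ has expected supremum at most $C$.

We first record two properties of the cycloid.

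**Lemma 9.** *(i) If $|y|<1$ and $|z|\le c$, then $\tilde y=y+zU(y)^{3/2}$ lies in $(-1,1)$, and*
$$U(\tilde y)\ge(1-z^2/3-C|z|^3)\,U(y)+zU'(y)U(y)^{3/2}.$$

*(ii) For $A>0$, let $U^*(A,p)=\sup_{|y|\le1}\{py+AU(y)\}$ and $\tau=p/(\pi aA)$. Then*
$$U^*=2aA(1+\tau\arctan\tau),\qquad\partial_AU^*=\frac{2a}{1+\tau^2},\qquad\partial_p^2U^*=\frac3{2A}(\partial_AU^*)^2.$$

*Proof.* Differentiation gives $U'=-\pi a\tan(\theta/2)$ and $U''=-\frac23U^{-2}$. Hence $U^{3/2}$ is Lipschitz and $|U'''|\le CU^{-7/2}$. For small $c$, the segment $[y,\tilde y]$ therefore stays in $(-1,1)$, and $U$ varies on it by at most a factor 2. Taylor's formula gives (i). In (ii) the supremum is attained at $\tan(\theta/2)=\tau$, and the formulas follow using $6a^3=4/\pi^2$. ∎

### A.1 Proof of Proposition 3(a)

We start with a martingale form of Guerra's bound.

**Lemma 10.** *Let $T$ be a finite subset of a separable Hilbert space, with Lévy's Brownian motion $H$ and an isonormal process $g$. Given $r_0>\dots>r_L>0$ and $0<\zeta_1<\dots<\zeta_L$, put*
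$$a_0^2=\frac1{2r_0},\qquad a_j^2=\frac1{2r_j}-\frac1{2r_{j-1}},\qquad b_j=\frac12\sum_{1\le i<j}\zeta_ia_i^2.$$
*There are a martingale $(u_j,\mathcal F_j)_{j\le L}$ with $u_0$ deterministic and $u_L\in T$, and isonormal processes $g_j$ that are $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$, such that, with $\Delta_j=u_j-u_{j-1}$,*
$$\begin{aligned}\mathbb E\max_TH\le{}&\sum_{j=1}^L\mathbb E\big[a_jg_j(\Delta_j)-b_j\|\Delta_j\|^2\big]+\frac18\sum_{j=1}^L\zeta_j(r_{j-1}-r_j)\\&+a_0\,\mathbb E\max_Tg+\sqrt{r_L\log|T|}+1.\end{aligned}$$

*Proof.* **The cascade.** Consider the tree with leaves $\mathbb N^L$. The children of each vertex of depth $j-1$ receive as weights the points of an independent Poisson process of intensity $e^{-\zeta_jx}dx$. Let $w_\alpha$ be the sum of the weights along the path to the leaf $\alpha$.

Attach independent standard Gaussian marks $G_v$ to the vertices. For a Lipschitz function $F=F_L$ of $L$ marks, define $F_{j-1}=\zeta_j^{-1}\log\mathbb E_je^{\zeta_jF_j}$, where $\mathbb E_j$ integrates the $j$-th mark. Then
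$$\mathbb E\max_\alpha\{w_\alpha+F(G_{\alpha|1},\dots,G_{\alpha|L})\}=\mathbb E\max_\alpha w_\alpha+F_0.\tag{1}$$
Indeed, adding i.i.d. copies of $V$ to the points of such a Poisson process translates it in law by $\zeta_j^{-1}\log\mathbb Ee^{\zeta_jV}$. Its maximum is a Gumbel variable, with a finite exponential moment of order $\zeta_{j-1}<\zeta_j$. So (1) follows by induction from the leaves.

**The comparison.** Work in the span of $T$, and lift $u$ to $\tilde u=(u,\sqrt{R^2-\|u\|^2})$ with $R$ large. Set
$$h_\alpha=\sum_{j=0}^La_jG_{\alpha|j},\qquad Y_\alpha=\sum_{j=1}^Ly_jG'_{\alpha|j},\qquad y_j^2=R^2a_j^2-\frac{r_{j-1}-r_j}4,$$
with vector marks $G$ and scalar marks $G'$. Let $(\gamma_u)_{u\in T}$ be standard normal variables. All these objects are independent of each other and of $H$.

Consider two indices $(u,\alpha)$ and $(v,\alpha')$, where $\alpha,\alpha'$ agree up to depth exactly $j$. Put $D=R^2(1/r_L-1/r_j)$. The processes $H(u)+Y_\alpha$ and $\langle\tilde u,h_\alpha\rangle+\frac12\sqrt{r_L}\gamma_u$ have squared increments
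$$\|u-v\|+D-\frac{r_j-r_L}2\qquad\text{and}\qquad\frac{\|\tilde u-\tilde v\|^2}{2r_j}+D+\frac{r_L}2\mathbf 1_{u\ne v}.$$
The second is at least the first, since $x\le x^2/(2r)+r/2$. Add $w_\alpha$ to both processes, apply (F1) conditionally on $w$ to finite subtrees, and pass to the limit. With $F=\max_u\langle\tilde u,\sum_{j\ge1}a_jG_j\rangle$, identity (1) gives
$$\mathbb E\max_TH\le F_0-\frac12\sum_j\zeta_jy_j^2+a_0\,\mathbb E\max_u\langle\tilde u,G_\emptyset\rangle+\sqrt{r_L\log|T|}.\tag{2}$$

**The martingale.** Draw $G_1,\dots,G_L$ successively, giving $G_j$ the conditional density $e^{\zeta_j(F_j-F_{j-1})}$ with respect to the Gaussian law. If $\mathrm{KL}_j$ is the corresponding conditional relative entropy, then $F_0=\mathbb EF-\sum_j\mathbb E\,\mathrm{KL}_j/\zeta_j$.

By (F3), we may draw together with $G_j$ a conditionally standard Gaussian $g_j$ satisfying $\mathbb E\|G_j-g_j\|^2\le2\,\mathbb E\,\mathrm{KL}_j$. Let $\mathcal F_j$ be generated by the first $j$ pairs, and let $\tilde u_j$ be the Doob martingale of a maximizer in $F$. Then
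$$\begin{aligned}F_0&\le\sum_j\mathbb E\Big[a_j\langle\tilde u_j,G_j\rangle-\frac{\|G_j-g_j\|^2}{2\zeta_j}\Big]\\&\le\sum_j\mathbb E\Big[a_j\langle\tilde u_j-\tilde u_{j-1},g_j\rangle+\frac{\zeta_ja_j^2}2\|\tilde u_j\|^2\Big].\end{aligned}$$
Substitute $\mathbb E\|\tilde u_j\|^2=R^2-\sum_{i>j}\mathbb E\|\tilde u_i-\tilde u_{i-1}\|^2$ and insert the result in (2). The terms in $R^2$ cancel.

The oscillation of the extra coordinate over $T$ tends to $0$ as $R\to\infty$, so that coordinate contributes at most 1 for large $R$. Finally, extend each $g_j$ to the whole Hilbert space with independent randomness. ∎

**Choice of scales.** Fix $\beta>0$ and $\varepsilon\in(0,1)$. Below, $O(\cdot)$ and $o(\cdot)$ may depend on these, but not on $T$. Put
$$q=\lceil\sqrt\Lambda\rceil,\quad m=\lceil N^{1/q}\rceil,\quad L=q^3,\quad\eta=q^{-2}\log m,\quad\omega_j=qe^{j\eta}.$$
Then $\eta\to0$ and $\Lambda_1:=L(1-e^{-\eta})\sim\Lambda$.

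The *cells of level $k$* partition $[0,1]$ into intervals of length $\ell_k=1/(qm^k)$. For $0\le k<q$, *epoch $k$* consists of the indices $kq^2<j\le(k+1)q^2$. Summing geometric series shows that
$$\text{the averages of }(\omega_j\ell_k)^{-1}\text{ and }\omega_j\ell_{k+1}\text{ over epoch }k\text{ are }O(1/\log m)=o(1).\tag{3}$$

On each cell of level $0$, let $\bar f$ equal $\varepsilon$ plus the maximum of $f$. By (F1) we may replace $L^2(\mu)$ by $L^2(\bar f\,dx)$. Apply Lemma 10 with
$$r_j=\frac1{\omega_j\sqrt{\Lambda_1}},\qquad\zeta_j=4\beta L(e^{2\eta}-1)\Lambda_1^{-3/4}\omega_j.$$
For $j\geq1$ this gives
$$a_j=\Lambda_1^{3/4}\sqrt{\frac{\omega_j}{2L}},\qquad b_j=\beta\Lambda_1^{3/4}(\omega_j^2-\omega_1^2),\qquad\frac18\sum_j\zeta_j(r_{j-1}-r_j)\sim\beta\Lambda^{3/4}.$$
Also $a_0=O(\sqrt\Lambda)$ and $r_L\le1/N$. The diameter assumption gives $\omega_1^2\sum_j\mathbb E\|\Delta_j\|^2=O(1/\Lambda)$. Using (F5) for $g$, we obtain
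$$\Lambda_1^{-3/4}\,\mathbb E\max_TH\le\beta+\Sigma+o(1),\qquad\Sigma:=\sum_j\mathbb E\Big[\sqrt{\frac{\omega_j}{2L}}\,g_j(\Delta_j)-\beta\omega_j^2\|\Delta_j\|^2\Big].\tag{4}$$

**A dual martingale.** Let $c_0=3\cdot2^{-10/3}$ and
$$A(t)=c_0(\bar f/\beta)^{1/3}(1+\varepsilon-t)^{2/3},\qquad V(t,p)=U^*(A(t),p),\qquad0\le t\le1.$$
We suppress the dependence on position, which enters through $\bar f$. By Lemma 9(ii), $V\ge|p|$, the derivatives $V_{tt},V_{tp},V_{pp},V_{ppp}$ are bounded, and
$$-V_t=\frac18\sqrt{\frac{\bar f\,V_{pp}}{2\beta}}.\tag{5}$$

We construct $\mathcal F_{kq^2}$-measurable functions $P_k$, constant on the cells of level $k$. The deterministic function $P_0$ will be chosen at the end; no error bound depends on it.

Let $j$ belong to epoch $k$, and let $I$ be a cell of level $k$. Let $(\mathsf c_i)_{i\ge0}$ and $(\mathsf s_i)_{i\ge1}$ be the orthonormal cosine and sine bases of $L^2(I,dx)$, with frequencies $\lambda_i=\pi i/\ell_k$. On $I$, put
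$$\kappa=V_{pp}(k/q,P_k)+\varepsilon,\qquad\mathsf a^2=\frac{\omega_j\bar f}{2L},\qquad\mathsf b=\beta\omega_j^2\bar f,$$
and $\gamma_i=g_j(\mathsf c_i/\sqrt{\bar f})$, $\delta_i=\int_I\Delta_j\mathsf c_i$. Define
$$p_j=-\sum_{i\ge1}\frac{\mathsf a\lambda_i\gamma_i}{\lambda_i^2+2\mathsf b\kappa}\,\mathsf s_i\ \text{ on }I,\qquad Q_k=\sum_{j\in\text{epoch }k}p_j,\qquad P_{k+1}=P_k+\Pi_{k+1}Q_k,$$
where $\Pi_{k+1}$ averages over the cells of level $k+1$.

Integration by parts gives $\int_I\Delta_j'\mathsf s_i=-\lambda_i\delta_i$. Completing the square in each $\delta_i$, we bound the contribution of $(j,I)$ to $\Sigma$:
$$\sum_{i\ge0}(\mathsf a\gamma_i\delta_i-\mathsf b\delta_i^2)\le\int_I\Delta_j'p_j-\frac\kappa2\int_Ip_j^2+\sum_{i\ge0}\frac{\kappa\mathsf a^2\gamma_i^2}{2(\lambda_i^2+2\mathsf b\kappa)}.$$
We have $\sum_{i\ge1}(\lambda_i^2+w^2)^{-1}\le\ell_k/(2w)$ for $w>0$. So the conditional mean of the last sum is at most
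$$\frac1{8L\beta\omega_j}+\frac{\ell_k}{8L}\sqrt{\frac{\bar f\kappa}{2\beta}}.$$
The $p_j$ are martingale differences, so $\mathbb E\int\Delta_j'p_j=\mathbb E\int u_L'p_j$. Summing over $j$ and $I$, and using (3) and (5), gives
$$\Sigma\le\mathbb E\int u_L'\sum_kQ_k-\sum_k\mathbb E\int\Big[\frac{V_t}q+\frac{V_{pp}}2Q_k^2\Big]+C_\beta\sqrt\varepsilon+o(1).\tag{6}$$
Here the derivatives are evaluated at $(k/q,P_k)$.

**Telescoping.** Poincaré's inequality gives $\|\mathsf s_i-\Pi_{k+1}\mathsf s_i\|_2\le\min(1,\lambda_i\ell_{k+1})$. Hence
$$\mathbb E\int_0^1(p_j-\Pi_{k+1}p_j)^2\le\sum_I\mathsf a^2\sum_{i\geq1}\min(\lambda_i^{-2},\ell_{k+1}^2)=O(\omega_j\ell_{k+1}/L).$$
By orthogonality and (3), $\sum_kQ_k-(P_q-P_0)$ tends to $0$ in $L^2$. Since $|u_L'|\le1$, the first term of (6) is therefore at most
$$\mathbb E\int V(1,P_q)-\int u_0'P_0+o(1).$$

Conditionally on $\mathcal F_{kq^2}$, the variables $p_j(x)$ of epoch $k$ are independent centered Gaussians. Their variances are at most $\mathsf a^2/\sqrt{2\mathsf b\kappa}=O(1/L)$. So $(P_{k+1}-P_k)(x)$ is conditionally centered Gaussian with variance $O(1/q)$. Taylor's formula, together with $\int_I(\Pi_{k+1}Q_k)^2\le\int_IQ_k^2$, gives
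$$\mathbb E\int V(1,P_q)\le\int V(0,P_0)+\sum_k\mathbb E\int\Big[\frac{V_t}q+\frac{V_{pp}}2Q_k^2\Big]+O(q^{-1/2}).$$
Consequently
$$\Sigma\le\int\big(V(0,P_0)-u_0'P_0\big)+C_\beta\sqrt\varepsilon+o(1).$$

By Fenchel duality, the infimum of this integral over $P_0$ is $\int A(0)U(\bar u')$, where $\bar u$ is the linear interpolant of $u_0$ on the level-$0$ grid. As $u_0$ lies in the convex hull of $T$, the function $\bar u\in\mathcal B_L$ is within $2\Lambda^{-1/2}$ of $T$. Thus
$$\Sigma\le c_0\beta^{-1/3}J_T+C_\beta\varepsilon^{1/3}+o(1).$$
Insert this in (4) and let $\varepsilon\to0$. Finally,
$$\inf_{\beta>0}\{\beta+c_0\beta^{-1/3}J\}=2^{-1/2}J^{3/4}.$$
Finitely many values of $\beta$ approximate this infimum uniformly for bounded $J\ge0$, which proves (a). ∎

### A.2 Proof of Proposition 3(b)

We first solve a problem with a quadratic constraint. Let $\mathcal P_m$ be the space of continuous functions on $[0,1]$ that vanish at both ends and are linear between the points $i/m$. Write $D(\xi)=\int\xi'^2$.

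**Lemma 11.** *For Lévy's Brownian motion on $L^2[0,1]$, as $m\to\infty$,*
$$M_m:=\mathbb E\sup\{H(\xi):\xi\in\mathcal P_m,\ D(\xi)\le1\}\ge(2^{-1/2}-o(1))(\log m)^{3/4}.$$

*Proof.* The eigenvectors of $D$ on $\mathcal P_m$ are the interpolants of $\sin(\pi ix)$. The eigenvalues are
$$6m^2\,\frac{1-\cos(\pi i/m)}{2+\cos(\pi i/m)},$$
which is $(1+o(1))\pi^2i^2$ for $i=o(m)$.

Let $L=\lceil\log^2m\rceil$ and $\omega_j=\omega_0e^{j\eta}$, where $\omega_0=\log^3m$ and $\omega_L=m/\log^2m$. Then $\eta\to0$ and $\Gamma:=L\eta\sim\log m$. Set
$$s_j=\frac1{2\Gamma\omega_j^2}\ \ (0\le j\le L),\qquad s_{L+1}=0,\qquad\delta_j^2=s_{j-1}-s_j.$$

The function $R(t)=(\sqrt{s_0}-\sqrt{s_0-t})/\sqrt2$ has nonnegative Taylor coefficients. Tensor powers therefore give a map $\Theta$ from the ball $\|\xi\|^2\le s_0$ of $\mathcal P_m$ into a Hilbert space, smooth in the interior, with
$$\langle\Theta(\xi),\Theta(\tilde\xi)\rangle=R(\langle\xi,\tilde\xi\rangle).$$
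If $W$ is isonormal, then $W\circ\Theta$ has the same increments in law as $H$ on the sphere $\|\xi\|^2=s_0$. We couple them so that their increments coincide there. Put
$$a_j^2=R'(s_0-s_j)-R'(s_0-s_{j-1})\sim\eta\,\omega_j\sqrt\Gamma/2.$$

**The construction.** We choose orthonormal vectors $e_1,\dots,e_{L+1}$ successively, and set $\xi_j=\sum_{i\le j}\delta_ie_i$. Let $e_1$ be the first eigenvector of $D$. Given $e_1,\dots,e_j$, let $(v_i)$ be an orthonormal eigenbasis of $D$ on their orthogonal complement, in increasing order of eigenvalues. For $i\le m/\log m$, interlacing gives $D(v_i)\le(1+o(1))\pi^2(i+L)^2$. For these $i$, define
$$\Psi_{ji}=\frac{\partial_{v_i}\Theta(\xi_j)-\partial_{v_i}\Theta(\xi_{j-1})}{a_j},\qquad\gamma_i=W(\Psi_{ji}),\qquad d_i=\frac1{1+(\pi i/\omega_j)^2}.$$
Let $g_j=\sum_i\gamma_iv_i$, and let $e_{j+1}$ be the unit vector in the direction $\sum_id_i\gamma_iv_i$.

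For $v\perp e_1,\dots,e_j$, any $v'$, and $k,l\le j$, differentiating the kernel gives
$$\langle\partial_v\Theta(\xi_k),\partial_{v'}\Theta(\xi_l)\rangle=R'(s_0-s_{k\wedge l})\langle v,v'\rangle.$$
It follows that all the $\Psi_{ji}$ are orthonormal. Each is determined by the observations of earlier steps. Hence the $\gamma_i$ at each step are i.i.d. standard normal given the past, and $e_{j+1}$ is conditionally symmetric.

Let $\xi=\xi_{L+1}$, which lies on the sphere. We have $\langle\Psi_{ji},\Theta(\xi)\rangle=a_j\langle v_i,\xi\rangle$. So the conditional mean of $W(\Theta(\xi))$ given all observations is $\sum_ja_j\langle g_j,\xi\rangle$. By conditional symmetry,
$$\mathbb EH(\xi)=\sum_{j=1}^La_j\delta_{j+1}\,\mathbb E\langle g_j,e_{j+1}\rangle,\qquad\mathbb ED(\xi)=\sum_{j=1}^{L+1}\delta_j^2\,\mathbb ED(e_j).$$
Moreover,
$$\langle g_j,e_{j+1}\rangle=\frac{\sum d_i\gamma_i^2}{(\sum d_i^2\gamma_i^2)^{1/2}},\qquad D(e_{j+1})=\frac{\sum D(v_i)d_i^2\gamma_i^2}{\sum d_i^2\gamma_i^2}.$$
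Since $L\ll\omega_j\ll m/\log m$, we have uniformly in $j$
$$\sum d_i\sim\frac{\omega_j}2,\qquad\sum d_i^2\sim\frac{\omega_j}4,\qquad\sum\pi^2(i+L)^2d_i^2\sim\frac{\omega_j^3}4.$$
Weighting these sums by $\gamma_i^2$ multiplies them by factors that tend to 1 in $L^2$. Also $\sum d_i^2\gamma_i^2$ dominates $\frac14\chi^2_{\lfloor\omega_j/\pi\rfloor}$, so $\omega_j/\sum d_i^2\gamma_i^2$ is bounded in $L^4$. Therefore
$$\mathbb E\langle g_j,e_{j+1}\rangle\sim\sqrt{\omega_j},\qquad\mathbb ED(e_{j+1})\le(1+o(1))\omega_j^2.$$
Now $\delta_j^2\sim\eta/(\Gamma\omega_j^2)$ for $j\le L$, and $\delta_{L+1}^2\omega_L^2=1/(2\Gamma)$. We obtain
$$\mathbb EH(\xi)\ge(2^{-1/2}-o(1))\Gamma^{3/4},\qquad\mathbb ED(\xi)\le1+o(1).$$

**Enforcing the constraint.** We have $m^{-3}\le D(\xi)\le m^3$. Let $\theta=1+1/\log m$, so that $O(\log^2m)$ consecutive powers $\theta^{4i}$ span this range. By scaling, each variable $M^{(i)}=\theta^{-i}\sup_{D\le\theta^{4i}}H$ has the law of $\sup_{D\le1}H$. Furthermore,
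$$H(\xi)\le\theta D(\xi)^{1/4}\max_iM^{(i)}.$$
Cauchy–Schwarz and (F2) give $\mathbb EH(\xi)\le(1+o(1))(M_m+C\sqrt{\log\log m})$, and the lemma follows. ∎

Let $\Xi$ be an $m^{-2}$-net in $L^2$ of $\{\xi\in\mathcal P_m:D(\xi)\le1\}$, with $\log|\Xi|\le Cm\log m$. By Dudley's bound, $M'_m:=\mathbb E\max_\Xi H\ge M_m-C$. Every $\xi\in\Xi$ satisfies $|\xi|\le1$, $|\xi'|\le\sqrt m$ and $\int\xi'=0$.

**A tree of critics.** Choose $\phi_0\in\mathcal B_L$ linear on each of $n_0$ equal cells, with slopes in $(-1,1)\setminus\{0\}$. Let $\underline J$ be $J$ with $f$ replaced by its minimum $\underline f$ on each cell. By Lebesgue differentiation and dominated convergence, we can make $\phi_0$ arbitrarily close to $\phi$ and $\underline J(\phi_0)$ arbitrarily close to $J(\phi)$.

Fix $\delta\in(0,1)$ and $m$. Put
$$q=\lfloor\Lambda/\log m\rfloor,\qquad\ell_k=\frac1{n_0m^k},\qquad h_k=(q-k)^{-1/2}.$$
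We build a tree with root $\phi_0$ and depth $\lfloor(1-\delta)q\rfloor$. A node $\psi$ of depth $k$ has a constant slope $y_I$ on each grid cell $I=[x_I,x_I+\ell_k]$. Its children are obtained by adding on each $I$ the function
$$h_k\,U(y_I)^{3/2}\,\ell_k\,\xi_I\big((x-x_I)/\ell_k\big),$$
where the $\xi_I\in\Xi$ are chosen freely. Let $T_N$ be the set of leaves.

Since $h_k\le(\delta q)^{-1/2}\to0$, Lemma 9(i) applies for large $N$, and all slopes stay in $(-1,1)$. The leaves converge uniformly to $\phi_0$, and $\log|T_N|=O(N^{1-\delta})$.

The linear term in Lemma 9(i) integrates to zero on each cell. Thus passing to a child multiplies $\underline J$ by at least $1-h_k^2/3-C_mh_k^3$. At every node of depth $k$,
$$\underline J(\psi)\ge(1-o(1))(1-k/q)^{1/3}\underline J(\phi_0).\tag{7}$$

**The gain in one generation.** Put $\beta_I^2=\underline f\,h_k^2U(y_I)^3\ell_k^3$. Take $w_I$ proportional to $\beta_I^{1/3}$, with $\sum w_I^2=1$. The $L^2(\mu)$ distance between two children is at least
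$$\Big(\sum_I\beta_I^2\|\xi_I-\tilde\xi_I\|_2^2\Big)^{1/2}\ge\sum_Iw_I\beta_I\|\xi_I-\tilde\xi_I\|_2.$$
Compare $H$ with $\sum_I\sqrt{w_I\beta_I}\,H_I(\xi_I)$, where the $H_I$ are independent Lévy Brownian motions. By (F1) and (7),
$$\begin{aligned}\mathbb E\max_{\text{children of }\psi}H&\ge M'_m\Big(\sum_I\beta_I^{2/3}\Big)^{3/4}=M'_mh_k^{1/2}\underline J(\psi)^{3/4}\\&\ge(1-o(1))M'_m\,q^{-1/4}\underline J(\phi_0)^{3/4}.\end{aligned}$$

**Adding the gains.** We argue as in the proof of the majorizing measure theorem [9]. Let $\mathcal G(\psi)$ be the expected maximum of $H$ over the leaves below $\psi$. The leaves below a child lie within $C(\delta q)^{-1/2}\ell_{k+1}$ of it. The logarithm of the number of children is at most $C\ell_{k+1}^{-1}\log m$. Apply (F2) to the variables $\max_{\text{leaves below }\tilde\psi}H-H(\tilde\psi)$, indexed by the children $\tilde\psi$. This gives
$$\mathcal G(\psi)\ge\mathbb E\max_{\text{children}}H+\min_{\text{children}}\mathcal G-C(\delta q)^{-1/4}\sqrt{\log m}.$$
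Since $\mathcal G=0$ at the leaves, iteration yields
$$\liminf_N\frac{\mathbb E\max_{T_N}H}{\Lambda^{3/4}}\ge(1-\delta)\,\frac{M'_m\,\underline J(\phi_0)^{3/4}-C\delta^{-1/4}\sqrt{\log m}}{(\log m)^{3/4}}.$$
Take $\delta$ small and then $m$ large, and apply Lemma 11. ∎

### A.3 Proof of Theorem 5

We need Gaussian approximation for a maximum of $e^{C\sqrt K}$ sums. The following multiplicative variant of Lindeberg's method (compare [24]) reaches that size.

**Lemma 12.** *Let $\xi_k$ be i.i.d. centered vectors in $[-b,b]^p$, and let $S_K=K^{-1/2}\sum_{k\le K}\xi_k$. Let $G$ be centered Gaussian with the same covariance. For every $\varepsilon>0$,*
$$e^{-10b\varepsilon}\,\mathbb E\max S_K\le\mathbb E\max G+\frac{\log p}{\varepsilon\sqrt K}.$$
*The same holds with $S_K$ and $G$ exchanged.*

*Proof.* Let $\Psi(v)=\log\sum_ie^{v_i}$. Its second derivative in the direction $\xi$ is the variance of the coordinates of $\xi$ under the probabilities proportional to $e^{v_i}$. If $\|\xi\|_\infty\le\lambda$, these probabilities change by factors in $[e^{-2\lambda},e^{2\lambda}]$ along $[v,v+\xi]$, and hence so does the variance.

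By Taylor's formula, any two centered vectors $\xi,\tilde\xi$ that have equal covariances and are bounded by $\lambda$ therefore satisfy
$$\mathbb E\Psi(v+e^{-2\lambda}\xi)\le\mathbb E\Psi(v+\tilde\xi).$$
Let $0<\theta\le\varepsilon\sqrt K$ and $\lambda_i=\sqrt2\,b\varepsilon2^{-i/2}$. Replace the summands of $S_{2^iK}$ one at a time by pairs of summands of $S_{2^{i+1}K}$. We get
$$\mathbb E\Psi(e^{-2\lambda_i}\theta S_{2^iK})\le\mathbb E\Psi(\theta S_{2^{i+1}K}),$$
and the same inequality with the two sums exchanged.

Iterate, using $\sum_i2\lambda_i<10b\varepsilon$ and the central limit theorem in $\mathbb R^p$. Conclude by taking $\theta=\varepsilon\sqrt K$ and using $\max\le\Psi\le\max+\log p$. ∎

From now on $N=\sqrt K$, so that $\Lambda=\frac12\log K$. Using the *uncorrupted* sample, define
$$Z_k(\phi)=\sqrt B(\bar\phi_{\mathbf X,k}-\mu\phi),\qquad S(\phi)=\frac{\sqrt{2\pi}\,\sigma(\phi)}N\sum_k\big(\mathbf 1\{Z_k(\phi)>0\}-\mathbb P\{Z_k(\phi)>0\}\big).$$
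Assumption 4 gives $B\ge cK$ and $KB\sim n$. By Berry–Esseen, for $\sigma=\sigma(\phi)>0$,
$$\sup_t\big|\mathbb P\{Z_k(\phi)\le t\}-\Phi(t/\sigma)\big|\le\frac C{\sigma N}.\tag{8}$$

**Step 1: the Gaussian maximum.** For two critics $\phi,\psi$, let $\sigma,\sigma'$ be their standard deviations under $\mu$, and let $\cos\vartheta$ be their correlation. Let $G$ be the centered Gaussian process with covariance $\sigma\sigma'(\pi/2-\vartheta)$. By Sheppard's formula, this would be the covariance of $S$ if the $Z_k$ were Gaussian.

With $\chi=2\sin(\vartheta/2)$, we have $\chi\le\vartheta\le\chi+\chi^2$ and
$$\mathbb E(G(\phi)-G(\psi))^2=\frac\pi2(\sigma-\sigma')^2+2\sigma\sigma'\vartheta,\qquad\sigma(\phi-\psi)^2=(\sigma-\sigma')^2+\sigma\sigma'\chi^2.$$
Writing $r=\|\phi-\psi\|_{L^2(\mu)}$, it follows that
$$2\sqrt{\sigma\sigma'}\,r-2|\sigma-\sigma'|-2|\mu\phi-\mu\psi|\le\mathbb E(G(\phi)-G(\psi))^2\le2\sqrt{\sigma\sigma'}\,r+2r^2.$$
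The correction terms are, up to constants, squared increments of two Brownian motions on bounded intervals and of an isonormal process. All three have bounded expected suprema. So if $\sigma_-\le\sigma(\cdot)\le\sigma_+$ on a finite set $T$, (F1) gives
$$\sqrt{2\sigma_-}\,\mathbb E\max_TH-C\le\mathbb E\max_TG\le\sqrt{2\sigma_+}\,\mathbb E\max_TH+C.\tag{9}$$

Fix $\varepsilon>0$. Apply Proposition 3(b) to a near-maximizer in Definition 2. By (9), we obtain sets $T_N$ with
$$\mathbb E\max_{T_N}G\ge(\mathfrak c(\mu)-\varepsilon)(\log K)^{3/4}.\tag{10}$$
Let $\mathcal N\supset T_N$ be a sup-norm $1/N$-net of $\mathcal B_L$ with $\log|\mathcal N|\le CN$. Split it into $e^{C\Lambda}$ classes of diameter at most $1/\Lambda$.

For each class $T$, we have $\sqrt{\sigma_+}\,J_T^{3/4}\le2^{3/4}\mathfrak c(\mu)+o(1)$ with $\sigma_+=\max_T\sigma$, because $\sigma$ is 1-Lipschitz for the sup norm. Apply (9) and Proposition 3(a) to each class. By (F2), taking the maximum over the classes costs $O(\sqrt\Lambda)$. Hence
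$$\mathfrak c(\mu)-\varepsilon\le\frac{\mathbb E\max_{\mathcal N}G}{(\log K)^{3/4}}\le\mathfrak c(\mu)+o(1).\tag{11}$$

**Step 2: the maximum of the signs.** By (F4) and integration by parts, $Z_k$ can be coupled with its Gaussian limit to within $C\log B/\sqrt B$, uniformly on $\mathcal B_L$, with probability at least $1-1/B$. The two signs at $\phi$ then differ with probability at most $C\log B/(\sigma(\phi)\sqrt B)$.

The covariances of $S$ and $G$ therefore differ by at most $C\log B/\sqrt B\le C\Lambda/N$. By (F1), this changes the expected Gaussian maximum over $\mathcal N$ by $O(\sqrt\Lambda)$. Lemma 12 now gives
$$\mathbb E\max_{\mathcal N}(\pm S)\sim\mathbb E\max_{\mathcal N}G.$$
Changing one block changes these maxima by $O(K^{-1/2})$, so their variances are bounded. Thus $\max_{\mathcal N}(\pm S)$ satisfy the bounds (11) up to $o_{\mathbb P}(1)$.

**Step 3: order statistics on the net.** We claim that, with probability tending to 1, the following holds for all $\psi\in\mathcal N$:
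$$\text{every order statistic of }(NZ_k(\psi))_k\text{ of rank }K/2+O(N)\text{ equals }S(\psi)+O(\sqrt\Lambda).\tag{12}$$
Let $F_\psi(t)$ be the fraction of blocks with $Z_k(\psi)>t$, and let $\sigma=\sigma(\psi)$. The case $\sigma=0$ is trivial.

Suppose that $\sigma>N^{-1/2}$. For integers $|x|\le\Lambda$, (8) gives
$$\sqrt{2\pi}\,\sigma N\big(\mathbb EF_\psi(x/N)-\tfrac12\big)=-x+O(1).$$
The number of blocks with $Z_k(\psi)$ between $0$ and $x/N$ has mean at most $CN\Lambda/\sigma$. By Bernstein's inequality and a union bound, all these counts lie within $CN\sqrt\Lambda/\sigma$ of their means. Hence
$$\sqrt{2\pi}\,\sigma N\big(F_\psi(x/N)-\tfrac12\big)=S(\psi)-x+O(\sqrt\Lambda).\tag{13}$$
Step 2 gives $|S(\psi)|\le\Lambda/2$, and (12) follows.

Now suppose that $0<\sigma\le N^{-1/2}$, and put $t=\sqrt\Lambda/N$. By Hoeffding's inequality and a union bound, $F_\psi$ lies within $CN^{-1/2}$ of its mean at $0$ and $\pm t$. In particular $S(\psi)=O(1)$. Use Chebyshev's inequality if $t\ge2\sigma$, and (8) otherwise, to get
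$$\mathbb P\{\pm Z_k(\psi)\ge t\}\le\tfrac12-c\min(1,t/\sigma)\le\tfrac12-c\sqrt{\Lambda/N}.$$
This margin dominates $N^{-1/2}$. So the order statistics in (12) lie in $[-\sqrt\Lambda,\sqrt\Lambda]$, as required.

**Step 4: leaving the net.** Let $\mathcal H$ be the class of 2-Lipschitz functions bounded by $1/N$. The cosine coefficients of $h\in\mathcal H$ satisfy $\sum_i(N^2+\pi^2i^2)\hat h_i^2\le5$. Fix $\epsilon_k\in\{-1,0,1\}$, of which $M$ are nonzero. By Cauchy–Schwarz,
$$\mathbb E\sup_{h\in\mathcal H}\sum_k\epsilon_kZ_k(h)\le\Big(10M\sum_{i\ge0}\frac1{N^2+\pi^2i^2}\Big)^{1/2}\le C\sqrt{M/N}.$$
McDiarmid's inequality then gives
$$\mathbb P\Big\{\sup_{h\in\mathcal H}\sum_k\epsilon_kZ_k(h)>C\sqrt{M/N}+z\Big\}\le e^{-z^2N^2/(2M)}.\tag{14}$$
Take $M=\lceil N\rceil$, $z=C\sqrt\Lambda$, and a union bound over the at most $(2K)^M$ choices of $(\epsilon_k)$. With probability tending to 1, each $h\in\mathcal H$ has fewer than $M$ blocks with $|Z_k(h)|>C\sqrt\Lambda/N$.

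Given $\phi$, let $\psi$ be a nearest point of $\mathcal N$, so that $\phi-\psi\in\mathcal H$. Outliers affect at most $N$ further blocks. By (12), the estimator computed on the *corrupted* sample satisfies, uniformly in $\phi$,
$$\sqrt{KB}\,\big(\mathrm{MoM}_{\mathbf X}[\phi]-\mu\phi\big)=S(\psi)+O(\sqrt\Lambda).\tag{15}$$
Take suprema, use Step 2, and let $\varepsilon\to0$. This proves the first assertion.

**Adaptation to two samples.** Let $\nu=\mu$, and use primes for the quantities built from $\mathbf Y$. By (15),
$$\sqrt{KB}\,\mathcal W_{\rm MoM}=\max_{\mathcal N}(S-S')+O_{\mathbb P}(\sqrt\Lambda).$$
The process $S-S'$ has twice the covariance of $S$, so Step 2 gives the factor $\sqrt2$.

For $\mathcal W_{\rm MoU\text{-}diag}$, repeat the proof with $(Z_k-Z'_k)/\sqrt2$ in place of $Z_k$. This process has the same covariance as $Z_k$. It satisfies (8), (14) and the coupling of Step 2 up to constants, and no other property was used. ∎

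### A.4 Proof of Theorem 6

The first assertion follows from Theorem 5. For the converse, it suffices by a subsequence argument to treat the four cases below. The first and last use the scalar effects of contamination and skewness, as in [6]. In the last three cases we corrupt nothing, and $\log K\ge(2\alpha-o(1))\log n$.

**Case 1: $K\le n_{\mathcal O}^2/\log^2n$.** Put an outlier at $n^2$ in each of $\min(n_{\mathcal O},K)$ blocks, and take $\phi(x)=x$. If $n_{\mathcal O}\ge K/2$, the error diverges.

Otherwise let $\tau=n_{\mathcal O}/K$, so that $\tau\ge\log n/\sqrt K$. By (8), for small $c$, each clean block has $Z_k(\phi)>c\tau$ with probability at least $\frac12-\frac\tau8$. Counting the corrupted blocks too, the expected fraction above this level is at least $\frac12+\frac{3\tau}8$. Its standard deviation is $O(K^{-1/2})=o(\tau)$. So, with probability tending to 1, the error is at least
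$$c\tau/\sqrt B\ge c\log n/\sqrt n\gg\rho_n.$$

**Case 2: $K>n_{\mathcal O}^2/\log^2n$ and $K=O(\sqrt n)$.** Apply Theorem 5 with no outliers.

For the remaining cases we use the one-term Edgeworth expansion [25, XVI.4]. Let $X\sim\mu$. Suppose that $\phi(X)$ is non-lattice, $\psi\to\phi$ uniformly, $B\to\infty$ and $t\to0$. Then
$$\sqrt{2\pi}\,\sigma(\psi)\big(\mathbb P\{Z_k(\psi)>t\}-\tfrac12\big)=-t+\frac{b(\phi)+o(1)}{\sqrt B}+O(|t|^3),\tag{16}$$
where $b(\phi)=-\mu[(\phi-\mu\phi)^3]/(6\sigma(\phi)^2)$. The proof in [25] allows $\psi$ to vary, because the variables are uniformly bounded and their characteristic functions converge locally uniformly.

**Case 3: $\sqrt n\le K=O(\sqrt n(\log n)^{3/4})$.** Take the sets $T_N$ of (10), which shrink to $\phi_0$. The variable $\phi_0(X)$ has a density. Replacing $T_N$ by $-T_N$ if necessary, we may assume $b(\phi_0)\ge0$.

Since $\log|T_N|=O(N^{1-\delta})$, the covariance error $C\log B/\sqrt B$ in Step 2 is still negligible on $T_N$. Hence
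$$\max_{T_N}S\ge(\mathfrak c(\mu)-\varepsilon-o_{\mathbb P}(1))(\log K)^{3/4}.$$
Derive (13) on $T_N$ using (16) in place of (8). Its right side gains the term $(b(\phi_0)+o(1))N/\sqrt B$. This term is at least $-o(\Lambda^{3/4})$, because $N/\sqrt B=O(\Lambda^{3/4})$. With probability tending to 1, some $\psi\in T_N$ therefore has $F_\psi(x/N)>\frac12$ at $x=\lfloor(\mathfrak c(\mu)-2\varepsilon)(\log K)^{3/4}\rfloor$. This gives the required bound.

**Case 4: $K\gg\sqrt n(\log n)^{3/4}$.** Take $\phi(x)=-(x-x_0)_+$, with $p=\mu((x_0,1])\in(0,\frac13)$. Hölder's inequality gives $-\mu[(\phi-\mu\phi)^3]\ge(1-3p)\,\mu|\phi|^3$, so $b(\phi)>0$.

If $B\to\infty$, then (16) shows that $Z_k(\phi)>b(\phi)/(2\sqrt B)$ with probability at least $\frac12+c/\sqrt B$. Since $K\gg B$, this holds for a majority of blocks with probability tending to 1. The error is then at least $b(\phi)/(2B)\gg\rho_n$.

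If $B$ is constant, choose $p<1/(4B)$. A majority of block means then vanish with probability tending to 1, and the error is at least the constant $|\mu\phi|>0$. ∎

### A.5 Proof of Proposition 7

Define $Z'_l$ from the uncorrupted second sample and $\nu$. For a large constant $x$, put $t=x/N$, and let $R(\phi)$ be the fraction of pairs $(k,l)$ with $Z_k(\phi)-Z'_l(\phi)>t$.

Outliers affect at most a fraction $2/N$ of the pairs, and $\mathcal B_L$ is symmetric. Thus the event
$$\sup_{\phi\in\mathcal B_L}R(\phi)<\frac12-\frac2N\tag{17}$$
implies $|\mathcal W_{\rm MoU}-\mathcal W(\mu,\nu)|\le x/\sqrt{KB}$. Given $\delta>0$, we show that (17) has probability at least $1-\delta-o(1)$ when $x$ is large. No constant below depends on $x$.

Write $\phi=\psi+h$ with $\psi\in\mathcal N$ and $h\in\mathcal H$. Let $\sigma,\sigma'$ be the standard deviations of $\psi$ under $\mu$ and $\nu$; they are comparable by assumption. Apply (14) with $M=K$ and $z=CN$ to all sign vectors. With probability tending to 1, for all $h\in\mathcal H$,
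$$\sum_k|Z_k(h)|+\sum_l|Z'_l(h)|\le CN.\tag{18}$$

**Small variance.** Suppose that $\max(\sigma,\sigma')\le t/40$. By the inequalities of Chebyshev and Hoeffding, uniformly over such $\psi$, at most 2% of the $|Z_k(\psi)|$ and 2% of the $|Z'_l(\psi)|$ exceed $t/4$. With (18), this gives $R(\phi)\le0.04+C/x$, which suffices.

**Large variance.** In the remaining case $\sigma\ge ct$, and Berry–Esseen gives
$$\mathbb ER(\psi)\le\frac12-\frac{cx-C}{\sigma N}.$$
Split $R(\psi)-\mathbb ER(\psi)$ into its two Hoeffding projections and a degenerate term.

By symmetrization in each sample and hypercontractivity of second-order Rademacher chaos, the degenerate term has $L^p$ norm at most $Cp/K$ for $p\ge2$. Taking $p=CN$ shows that it is at most $C/N$ throughout $\mathcal N$, with probability tending to 1.

By (8) for $\nu$, the first projection equals $Y(\psi)/(\sigma'N)+O(1/(\sigma N))$, where
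$$Y(\psi)=\frac1N\sum_k\Big[\sigma'\Phi\Big(\frac{Z_k(\psi)-t}{\sigma'}\Big)-\mathbb E\,\sigma'\Phi\Big(\frac{Z_k(\psi)-t}{\sigma'}\Big)\Big].$$
The map $(z,s)\mapsto s\Phi(z/s)$, extended by $0$ at $s=0$, is Lipschitz. So $Y$ has sub-Gaussian increments for the sup norm, and $\mathbb E\sup|Y|\le C$ by (F5). The second projection is handled in the same way. With probability at least $1-\delta-o(1)$, all such $\psi$ therefore satisfy
$$R(\psi)\le\frac12-\frac{cx-C_\delta}{\sigma N}.\tag{19}$$

It remains to pass from $\psi$ to $\phi$. Represent the $Z'_l(\psi)$ as quantile transforms of independent uniform variables, and split $[0,1]$ into $\lceil N\rceil$ equal cells. By Chernoff's bound, with probability tending to 1, every cell holds at most $CN$ of these variables, for all $\psi\in\mathcal N$. Together with (8), this gives, for every interval $I$,
$$\#\{l:Z'_l(\psi)\in I\}\le C\big(K\,\mathbb P\{Z'_1(\psi)\in I\}+N\big)\le C(K|I|+N)/\sigma.$$
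The same holds for the first sample.

A pair counted in $R(\phi)$ but not in $R(\psi)$ satisfies
$$|Z_k(\psi)-Z'_l(\psi)-t|\le2\max\big(|Z_k(h)|,|Z'_l(h)|\big).$$
By the interval bounds and (18), there are at most $CKN/\sigma$ such pairs. Thus $R(\phi)\le R(\psi)+C/(\sigma N)$. Since $\sigma\le1$, (19) now implies (17) for large $x$. ∎
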